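# A Short Regret Proof for Thompson Sampling in Rank-1 Matrix-Factorization Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Thompson sampling (PTS) is a bandit algorithm for online matrix-factorization recommendation. Kawale *et al.* showed that on discretized rank-1 matrices, with exact posterior sampling, it makes $O(\log T)$ suboptimal recommendations in $T$ steps with high probability. However, their proof is a reduction to a general theorem on Thompson sampling, which carries most of the difficulty. In this paper, we prove the same bound from first principles in about one page, using only the inequalities of Ville and Markov. The proof retains the leading constant and makes the additive constant explicit. It also holds for all horizons simultaneously and for any order of user arrivals.

## 1 Introduction

A matrix-factorization recommender predicts ratings from latent features of users and items. When it runs online, it only sees ratings of the items that it recommends, and so it has to explore. Kawale *et al.* [1] proposed to do this by Thompson sampling (TS): draw the features from their posterior and recommend the item that is best under the draw. Their algorithm, PTS, tracks the posterior with a particle filter. Their main theorem bounds the number of suboptimal recommendations when the rank is one, the features lie on a grid, and the posterior is exact.

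The proof in [1] computes a KL divergence and then invokes Theorem 1 of Gopalan *et al.* [2]. The argument behind that theorem has several stages. It controls the log-likelihoods by a self-normalized concentration inequality. It shows that the true model keeps a constant share of the posterior, and hence that the optimal action is played at a linear rate. It then splits the wrong models into two classes and treats them separately. One class requires a sequence of elimination times and an optimization problem over paths of play counts.

We give a direct proof that needs no lower bound on the posterior of the true model or on the plays of the optimal item, no split into two classes, and no elimination times. It rests on one counter per suboptimal item $j$: the number of past recommendations of $j$ that can be *paired* with a recommendation of the optimal item to the same user. Any model that prefers $j$ is wrong about at least one member of each pair. Therefore the odds of recommending $j$ decay exponentially in the number of pairs. Apart from a bounded number of exceptions, each recommendation of $j$ creates a new pair, and the bound follows.

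## 2 Rank-1 Probabilistic Matrix Factorization

We first recall the model analyzed in [1, Section 4]. There are $N$ users and $M$ items. Fix $\sigma>0$ and a grid width $d$ such that $1/d$ is a positive integer. A *model* is an element $\theta=(u,v)$ of

$$\Theta=\Theta_u\times\Theta_v,\qquad \Theta_u=\{d,2d,\dots,1\}^N,\qquad \Theta_v=\{d,2d,\dots,1\}^M .$$

Under $\theta$, a rating of item $j$ by user $i$ has distribution $\mathcal N(u_iv_j,\sigma^2)$. Note that every mean $u_iv_j$ is an integer multiple of $d^2$.

The ratings come from a fixed unknown model $\theta^*=(u^*,v^*)\in\Theta$ with a unique optimal item $j^*$, that is, $v^*_{j^*}>v^*_j$ for all $j\ne j^*$. The learner has a prior $\pi$ on $\Theta$. As in the setting of [2], which [1] adopts, we require $\pi(\theta^*)>0$. The prior is otherwise arbitrary.

## 3 Rank-1 Recommendation Bandit

At step $t=1,2,\dots$, a user $i_t$ arrives, the learner recommends an item $j_t$, and the user returns the rating

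$$r_t=u^*_{i_t}v^*_{j_t}+\sigma z_t. \tag{1}$$

Here $z_t\sim\mathcal N(0,1)$ is independent of everything that precedes it, including $i_t$ and $j_t$. The users may be random, as in [1], or may be chosen in any way based on the past. We denote by $\mathcal F_t$ the history of steps $1,\dots,t-1$ together with $i_t$. A step with $j_t\neq j^*$ is a *mistake*.

### 3.1 PTS with the Exact Posterior

The theorem of [1] assumes that PTS samples from the exact posterior, which at step $t$ is

$$\pi_t(\theta)\;\propto\;\pi(\theta)\prod_{s<t}\exp\!\left(-\frac{(r_s-u_{i_s}v_{j_s})^2}{2\sigma^2}\right). \tag{2}$$

Given $\mathcal F_t$, PTS draws $(u,v)\sim\pi_t$ and recommends an item $j_t\in\arg\max_j u_{i_t}v_j$, with ties broken by any rule. Let $p_t(j)=\Pr(j_t=j\mid\mathcal F_t)$. Since $u_{i_t}>0$, item $j$ can be recommended only if the draw has $v_j\ge v_{j^*}$. Moreover, drawing $\theta^*$ always leads to $j^*$. Thus

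$$p_t(j)\le\sum_{\theta:\,v_j\ge v_{j^*}}\pi_t(\theta),\qquad\qquad \pi_t(\theta^*)\le p_t(j^*). \tag{3}$$

## 4 Analysis

The obstacle in the analysis is that a mistake need not provide evidence against the model that caused it. A model may predict item $j$ perfectly, and prefer it only because it underrates $j^*$. For this reason we count observations of $j$ and $j^*$ together. Let $n_t(i,j)$ be the number of steps $s<t$ with $(i_s,j_s)=(i,j)$. For $j\ne j^*$, the *number of pairs* is

$$m_t(j)=\sum_{i=1}^N\min\{n_t(i,j),\,n_t(i,j^*)\}.$$

Besides Markov's inequality, we use only *Ville's inequality* [3]: if $(W_t)_{t\ge1}$ is a nonnegative martingale with $W_1=1$, then $\Pr(\sup_t W_t\ge y)\le 1/y$ for every $y>0$.

**Theorem 1.** *Let $\delta,\epsilon\in(0,1)$. With probability at least $1-\delta$, for all $T\ge1$ simultaneously, PTS satisfies*

$$\sum_{t=1}^T\mathbb I[j_t\ne j^*]\;\le\;2(M-1)\,\frac{1+\epsilon}{1-\epsilon}\,\frac{\sigma^2}{d^4}\,\log T+B .$$

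*The constant $B$ does not depend on $T$. One can take $B=M+2MCS/\delta$, where*

$$C=\frac{(2|\Theta|/\delta)^{1/\epsilon}}{\pi(\theta^*)},\qquad S=\frac{N}{1-e^{-a}}+1+\frac1\epsilon,\qquad a=\frac{(1-\epsilon)d^4}{2\sigma^2}.$$

*Proof.* **Step 1: the odds of $j$ decay in the number of pairs.** We claim that with probability at least $1-\delta/2$,

$$p_t(j)\le C\,e^{-a\,m_t(j)}\,p_t(j^*)\qquad\text{for all } t\ge1 \text{ and } j\ne j^*. \tag{4}$$

For a fixed model $\theta=(u,v)$, let

$$x_s=\frac{u_{i_s}v_{j_s}-u^*_{i_s}v^*_{j_s}}{\sigma},\qquad D_t(\theta)=\frac12\sum_{s<t}x_s^2,\qquad W_t(\theta)=\exp\Big(\epsilon\sum_{s<t}x_sz_s-\epsilon^2D_t(\theta)\Big).$$

By Eqs. (1) and (2),

$$\frac{\pi_t(\theta)}{\pi_t(\theta^*)}=\frac{\pi(\theta)}{\pi(\theta^*)}\exp\Big(\sum_{s<t}x_sz_s-D_t(\theta)\Big)=\frac{\pi(\theta)}{\pi(\theta^*)}\,W_t(\theta)^{1/\epsilon}\,e^{-(1-\epsilon)D_t(\theta)}.$$

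Since $\mathbb E[e^{\epsilon x_tz_t}\mid\mathcal F_t,j_t]=e^{\epsilon^2x_t^2/2}$, the process $W_t(\theta)$ is a nonnegative martingale that starts at $1$. By Ville's inequality and a union bound over $\Theta$, with probability at least $1-\delta/2$ we have $W_t(\theta)\le2|\Theta|/\delta$ for all $t$ and $\theta$. On this event,

$$\pi_t(\theta)\le C\,\pi(\theta)\,e^{-(1-\epsilon)D_t(\theta)}\,\pi_t(\theta^*). \tag{5}$$

Now let $j\neq j^*$ and suppose that $v_j\ge v_{j^*}$. For every user $i$ we have $u_iv_j\ge u_iv_{j^*}$ but $u^*_iv^*_j<u^*_iv^*_{j^*}$. So the means under $\theta$ and $\theta^*$ differ at one or both of the entries $(i,j)$ and $(i,j^*)$. Where they differ, they differ by at least $d^2$. Each of the two entries has been observed at least $\min\{n_t(i,j),n_t(i,j^*)\}$ times, and summing over users gives

$$(1-\epsilon)D_t(\theta)\ge(1-\epsilon)\frac{d^4}{2\sigma^2}\,m_t(j)=a\,m_t(j).$$

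We sum Eq. (5) over all models with $v_j\ge v_{j^*}$, whose total prior mass is at most $1$, and apply Eq. (3). This proves Eq. (4).

**Step 2: there are few exceptional steps.** Let

$$w_t=e^{-a\,n_t(i_t,j^*)}+t^{-(1+\epsilon)},$$

which is determined by $\mathcal F_t$. Call step $t$ *exceptional* if $p_t(j_t)\le Cw_t\,p_t(j^*)$. Each item that would make the step exceptional has conditional probability at most $Cw_t\,p_t(j^*)$. So, given $\mathcal F_t$, the step is exceptional with probability at most $MCw_t\,p_t(j^*)$. The expected number of exceptional steps over all time is therefore at most

$$MC\;\mathbb E\Big[\sum_{t\ge1}w_t\,p_t(j^*)\Big]=MC\;\mathbb E\Big[\sum_{t\ge1}w_t\,\mathbb I[j_t=j^*]\Big]\le MC\Big(N\sum_{k\ge0}e^{-ak}+\sum_{t\ge1}t^{-(1+\epsilon)}\Big)\le MCS .$$

The first inequality holds because, over the steps at which user $i$ receives $j^*$, the count $n_t(i,j^*)$ takes each value $k\geq 0$ at most once. By Markov's inequality, with probability at least $1-\delta/2$ there are at most $2MCS/\delta$ exceptional steps.

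**Step 3: every other mistake creates a pair.** With probability at least $1-\delta$, the conclusions of Steps 1 and 2 both hold. On this event, fix any $T\geq 1$ and $j\ne j^*$, and let $t\le T$ be a non-exceptional step with $j_t=j$. By Eq. (4),

$$Cw_t\,p_t(j^*)<p_t(j)\le Ce^{-a\,m_t(j)}\,p_t(j^*).$$

Hence $e^{-a\,m_t(j)}$ exceeds both terms of $w_t$, which gives

$$m_t(j)<n_t(i_t,j^*)\qquad\text{and}\qquad m_t(j)<\frac{1+\epsilon}{a}\log T. \tag{6}$$

Since $m_t(j)\ge\min\{n_t(i_t,j),n_t(i_t,j^*)\}$, the first inequality forces $n_t(i_t,j)<n_t(i_t,j^*)$. Recommending $j$ to user $i_t$ thus gives $m_{t+1}(j)=m_t(j)+1$. The counter starts at $0$ and never decreases, so the second inequality allows at most $1+\frac{1+\epsilon}{a}\log T$ such steps. We sum over the $M-1$ suboptimal items and add the exceptional steps. The number of mistakes up to step $T$ is at most

$$(M-1)\Big(1+\frac{1+\epsilon}{a}\log T\Big)+\frac{2MCS}{\delta}\;\le\;2(M-1)\,\frac{1+\epsilon}{1-\epsilon}\,\frac{\sigma^2}{d^4}\,\log T+B. \qquad\blacksquare$$

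**Remarks:** Theorem 1 of [1] states the bound $2M\frac{1+\epsilon}{1-\epsilon}\frac{\sigma^2}{d^4}\log T+B$, with probability at least $1-\delta$, for each $T$ beyond some threshold $T^*$. It follows from the theorem above with $T^*=1$. A mistake loses less than $1$ in expected rating, so the same bound applies to the regret $\sum_{t\le T}u^*_{i_t}(v^*_{j^*}-v^*_{j_t})$.

The rank-1 assumption is used only to ensure that, within each model, all users order the items in the same way. This is why pairs from different users add up in Step 1, and why $N$ is absent from the coefficient of $\log T$. The constant $B$, which [1] leaves unspecified, is exponential in $N+M$ here, and we have not tried to optimize it. As in [1], the result concerns exact posterior sampling and does not cover the error of the particle filter.

## 5 Related Work

The algorithm and the bound are due to Kawale *et al.* [1], as is the observation that the grid yields a KL divergence of at least $d^4/(2\sigma^2)$. Their reduction to Gopalan *et al.* [2] is the only earlier proof that we know of. From [2] we take the view that the posterior weight of a model decays exponentially in its accumulated KL divergence, which they make rigorous with the self-normalized inequality of [4]. Their theorem covers general action and feedback structures and captures information shared between actions, which our argument does not attempt. On the other hand, its stated assumptions include a finite observation space and likelihoods bounded away from zero, which Gaussian ratings do not literally satisfy. Our proof handles Gaussian ratings directly.

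Two further ingredients are borrowed. The exponential martingale behind Eq. (5) is standard, and Russo and Van Roy [5] use the same device to build least-squares confidence sets. Agrawal and Goyal [6] bound the probability of playing a suboptimal arm by a multiple of that of the optimal arm, and then sum over the plays of the optimal arm. Eq. (4) and Step 2 follow this plan. Their comparison relies on posteriors that are independent across arms, whereas here the items are coupled through $u$. Our contribution is the pair counter $m_t(j)$, which gives such a comparison for the coupled posterior and reduces the rest of the proof to Eq. (6).

Liu and Li [7] use martingales to study how the regret of TS depends on a discrete prior, and obtain $\sqrt T$-type bounds for two actions and two models. Wang [8] uses posterior ratios to prove logarithmic regret for a different algorithm, based on profile likelihood, in bandits without users. Katariya *et al.* [9] and Trinh *et al.* [10] study rank-1 bandits where the learner selects the row as well as the column, unlike the setting here.

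## 6 Conclusion

We have given a self-contained proof of the rank-1 regret bound for PTS. Pairing each suboptimal recommendation with an optimal one for the same user lets a single inequality handle every model that prefers a wrong item. The bound then follows from one expectation and one count. It holds with the original leading constant, at every horizon, and for arbitrary user arrivals.
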